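\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{SAGA Revisited: A Short Proof of Linear Convergence\\ for Composite Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear convergence theorem of Defazio, Bach and
Lacoste-Julien for SAGA, keeping its Lyapunov function, step size, rate and
proximal term. The error after a SAGA gradient step is itself the gradient of an
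explicit function, so it can be controlled by the elementary bound of a squared
gradient by a function value. No other lemma about smooth functions is needed,
and there is no auxiliary parameter to tune. The proof covers all step sizes
below $1/(2L)$ at once, and gives the adaptive and non-strongly convex rates of
the original paper with better constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

SAGA \cite{saga} minimises a strongly convex finite sum at a linear rate while
evaluating one gradient per step. Its original analysis combines several
convexity inequalities with carefully chosen weights. Shorter arguments have
appeared since, but those we know of prove different statements: they restrict
the step size or leave out the regulariser. The purpose of this note is to show
that the full theorem has a short proof.

The problem is to minimise
\[
F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
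\]
over $x\in\R^d$. The regulariser $h\colon\R^d\to\R\cup\{+\infty\}$ is proper,
closed and convex. Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz
gradient, where $L>0$ and $0\le\mu\le L$. We use these two assumptions only in
their standard form \cite{nesterov}
\begin{equation}
\label{eq:sandwich}
\frac{\mu}{2}\norm{z-x}^2\;\le\; f_i(z)-f_i(x)-\ip{f_i'(x)}{z-x}\;\le\;\frac{L}{2}\norm{z-x}^2
\qquad\text{for all }x,z.
\end{equation}
We write $x^*$ for a minimiser of $F$, whose existence is an assumption when
$\mu=0$.

Section~\ref{sec:algorithm} recalls the method and lists the rates.
Section~\ref{sec:related} compares our argument with earlier ones and says which
ingredients are borrowed. Section~\ref{sec:theory} contains the whole proof of
the main theorem of \cite{saga}. The appendices derive the remaining rates of
that paper from the same one-step bound.

\section{SAGA Algorithm}
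\label{sec:algorithm}

The method keeps an iterate $x^k$ and a table of gradients $f_i'(\phi_i^k)$,
initialised with $\phi_i^0=x^0$ for all $i$. It has one parameter, the step size
$\gamma>0$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{One step of SAGA} \cite{saga}
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past.
\item Set $\phi_j^{k+1}=x^k$, and $\phi_i^{k+1}=\phi_i^k$ for $i\ne j$.
\item Set
\begin{equation}
\label{eq:update}
w^{k+1}=x^k-\gamma\Big[f_j'(x^k)-f_j'(\phi_j^k)+\frac1n\sum_{i=1}^n f_i'(\phi_i^k)\Big],
\qquad x^{k+1}=\prox^h_\gamma(w^{k+1}).
\end{equation}
\end{enumerate}
\end{minipage}}
\medskip

Here $\prox^h_\gamma(y)=\argmin_x\{h(x)+\frac1{2\gamma}\norm{x-y}^2\}$. This map
is $1$-Lipschitz \cite{moreau}. The optimality condition
$-f'(x^*)\in\partial h(x^*)$ says that it sends $w^*:=x^*-\gamma f'(x^*)$ to
$x^*$. Hence
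\begin{equation}
\label{eq:prox}
\norm{x^{k+1}-x^*}\le\norm{w^{k+1}-w^*}.
\end{equation}

Let $D(x)=f(x)-f(x^*)-\ip{f'(x^*)}{x-x^*}$. For $\mu>0$ and
$\gamma=1/(2(\mu n+L))$, Theorem~1 of \cite{saga} asserts the contraction of a
Lyapunov function, from which follows
\begin{equation}
\label{eq:rate-sc}
\E\norm{x^k-x^*}^2\le\Big(1-\frac{\mu}{2(\mu n+L)}\Big)^k
\Big[\norm{x^0-x^*}^2+\frac{n}{\mu n+L}D(x^0)\Big].
\end{equation}
We prove both statements unchanged. For the step size $\gamma=1/(3L)$, which does
not depend on $\mu$, the same proof gives
\begin{equation}
\label{eq:rate-adaptive}
\E\norm{x^k-x^*}^2\le\Big(1-\min\Big\{\frac1{2n},\frac{\mu}{3L}\Big\}\Big)^k
\Big[\norm{x^0-x^*}^2+\frac{2n}{3L}D(x^0)\Big],
\end{equation}
where \cite{saga} has $1/(4n)$ in place of $1/(2n)$. With this step size and
$\mu=0$, the average $\bar x^k=\frac1k\sum_{t=1}^k x^t$ satisfies
\begin{equation}
\label{eq:rate-convex}
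\E[F(\bar x^k)]-F(x^*)\le\frac1k\Big[3L\norm{x^0-x^*}^2+nD(x^0)\Big],
\end{equation}
where \cite{saga} has $8L$ and $4n$ in place of $3L$ and $n$.

\section{Related Work}
\label{sec:related}

Figure~\ref{fig:comparison} summarises the scope of the analyses closest to ours.
We discuss each in turn.

\begin{figure}[t]
\centering
\small
\begin{tabular}{|lccccc|}
\hline
 & Defazio & Hofmann & Gorbunov & Hu & This\\
 & et al.\ \cite{saga} & et al.\ \cite{hofmann} & et al.\ \cite{gorbunov} & et al.\ \cite{hu} & note\\
Theorem 1 of \cite{saga} as stated & \cmark & \xmark & \xmark & \xmark & \cmark\\
Proximal term & \cmark & \xmark & \cmark & \xmark & \cmark\\
Step sizes above $1/(4L)$ & \cmark & \xmark & \xmark & \cmark & \cmark\\
Avoids expanding the squared update & \xmark & \xmark & \xmark & \xmark & \cmark\\
\hline
\end{tabular}
\caption{\small Analyses of SAGA in the strongly convex case.}
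\label{fig:comparison}
\end{figure}

\subsection*{The original proof}

The proof in \cite{saga} expands $\norm{w^{k+1}-w^*}^2$ and treats the cross term
and the second moment separately. The cross term needs a refined inequality that
couples strong convexity with smoothness. The second moment is split by
$\norm{a+b}^2\le(1+\beta^{-1})\norm{a}^2+(1+\beta)\norm{b}^2$ and three variance
decompositions. These leave a negative multiple of $\norm{f'(x^k)-f'(x^*)}^2$,
which a further strong convexity inequality converts to function values. Finally
the signs of four coefficients must be checked, with a different $\beta$ for each
step size. That check is carried out in \cite[Section 4.8]{thesis}. The recent
lecture notes \cite{weissmann} take the same route. Of the steps just listed, our
proof keeps only one variance decomposition.

\subsection*{Shorter proofs with smaller steps}

The simplest earlier arguments that we know of also expand the square, but take
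$\beta=1$ and apply plain strong convexity to the cross term. This is the
approach of Hofmann et al.\ \cite{hofmann} for $h=0$ and of Gorbunov et al.\
\cite{gorbunov} for general $h$; a compact account for $h=0$ and $\gamma=1/(6L)$
is in \cite{fareed}. These arguments need only $f$ to be strongly convex.
However, they leave a multiple of $D(x^k)$ whose sign must be arranged, and this
forces $\gamma<1/(4L)$. That range never contains $1/(3L)$, and it excludes
$1/(2(\mu n+L))$ whenever $L\ge\mu n$. In our proof the second moment of the
gradient estimator is never bounded, and $D(x^k)$ cancels identically.

Zhu et al.\ \cite{zhu} give a short analysis of another kind, based on delays,
which also covers SAG. It yields high-probability bounds, with an iteration count
governed by the product of $n$ and $L/\mu$ rather than their sum.

\subsection*{Matrix inequalities}

For $h=0$, Hu et al.\ \cite{hu} certify quadratic Lyapunov functions by solving
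two coupled $2\times2$ matrix inequalities. They reach step sizes up to $1/(2L)$,
and the quantity $\frac{1-2\gamma L}{n(1-\gamma L)}$ in Theorem~\ref{thm:main}
below already occurs in their rate. Their counterpart of our other quantity,
$\gamma\mu$, is better for ill-conditioned problems. We make no claim to the best
known rate.

\subsection*{Borrowed ingredients}

The Lyapunov function, the use of \eqref{eq:prox} and the table recursion
\eqref{eq:table} come from \cite{saga}. Lemma~\ref{lem:self} is the textbook
estimate for one step of gradient descent \cite{nesterov}, and its application to
stored gradients in \eqref{eq:noise} goes back to Johnson and Zhang \cite{svrg}.
Subtracting a smooth convex function from a quadratic is a classical device,
familiar from proofs of the Baillon--Haddad theorem \cite{bauschke}. Our
contribution is to put the SAGA correction inside such a function and to apply
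Lemma~\ref{lem:self} to the entire step. We have not seen this done in earlier
analyses.

\section{Theory}
\label{sec:theory}

In one-step statements, $\E$ averages over the index $j$ with the history up to
step $k$ held fixed. Define
\[
D_i(z)=f_i(z)-f_i(x^*)-\ip{f_i'(x^*)}{z-x^*},\qquad
H^k=\frac1n\sum_{i=1}^n D_i(\phi_i^k),
\]
so that $D=\frac1n\sum_i D_i$. By \eqref{eq:sandwich} we have
$0\le D_i(z)\le\frac L2\norm{z-x^*}^2$. Since $D_i-f_i$ is affine,
\eqref{eq:sandwich} also holds with $D_i$ in place of $f_i$.

The first lemma is a general fact. The second applies it twice, once to the table
and once to the step.

\begin{lem}
\label{lem:self}
Let $M>0$ and let $g\colon\R^d\to\R$ be differentiable with \emph{curvature at
most $M$}, meaning that $g(z)\le g(x)+\ip{g'(x)}{z-x}+\frac M2\norm{z-x}^2$ for
all $x,z$. If $g\ge m$ everywhere, then for all $x$
\[
\norm{g'(x)}^2\le 2M\,(g(x)-m).
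\]
\end{lem}

\begin{proof}
At $z=x-g'(x)/M$ we get $m\le g(z)\le g(x)-\frac1{2M}\norm{g'(x)}^2$.
\end{proof}

\begin{lem}
\label{lem:step}
Let $0<\gamma<1/L$ and write $\theta=\frac{\gamma L}{1-\gamma L}$. Then
\[
\frac{\E\norm{w^{k+1}-w^*}^2}{1-\gamma\mu}
\le\norm{x^k-x^*}^2-2\gamma D(x^k)+2\gamma\theta H^k.
\]
\end{lem}

\begin{proof}
Let $e_j=D_j'(\phi_j^k)-\frac1n\sum_i D_i'(\phi_i^k)$. A variance is at most a
second moment, so Lemma~\ref{lem:self} applied to each $D_i\ge0$ gives
\begin{equation}
\label{eq:noise}
\E[e_j]=0,\qquad \E\norm{e_j}^2\le\E\norm{D_j'(\phi_j^k)}^2\le 2LH^k.
\end{equation}
Since $D_i'=f_i'-f_i'(x^*)$, the update \eqref{eq:update} reads
$w^{k+1}-w^*=x^k-x^*-\gamma D_j'(x^k)+\gamma e_j$. This is the gradient at $x^k$
of
\[
\Psi(z)=\frac12\norm{z-x^*}^2-\gamma D_j(z)+\gamma\ip{e_j}{z-x^*}.
\]
As $D_j$ is $\mu$-strongly convex, $\Psi$ has curvature at most $1-\gamma\mu>0$.
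As $D_j(z)\le\frac L2\norm{z-x^*}^2$,
\[
\Psi(z)\ge\frac{1-\gamma L}{2}\norm{z-x^*}^2+\gamma\ip{e_j}{z-x^*}
\ge-\frac{\gamma^2\norm{e_j}^2}{2(1-\gamma L)},
\]
the last expression being the minimum of the quadratic. Lemma~\ref{lem:self}
applied to $\Psi$ therefore gives
\[
\frac{\norm{w^{k+1}-w^*}^2}{1-\gamma\mu}
\le\norm{x^k-x^*}^2-2\gamma D_j(x^k)+2\gamma\ip{e_j}{x^k-x^*}
+\frac{\gamma^2\norm{e_j}^2}{1-\gamma L}.
\]
Take expectations and use \eqref{eq:noise}.
\end{proof}

\begin{thm}
\label{thm:main}
Let $\mu>0$ and $0<\gamma<1/(2L)$, and define
\[
T^k=H^k+c\norm{x^k-x^*}^2,\qquad
c=\frac1{2\gamma(1-\gamma\mu)n},\qquad
\frac1\kappa=\min\Big\{\gamma\mu,\ \frac{1-2\gamma L}{n(1-\gamma L)}\Big\}.
\]
Then
\[
\E[T^{k+1}]\le\Big(1-\frac1\kappa\Big)T^k.
\]
In particular, for $\gamma=\frac1{2(\mu n+L)}$ this holds with
$\kappa=\frac1{\gamma\mu}$, which is Theorem~1 of \cite{saga}.
\end{thm}

\begin{proof}
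Divide Lemma~\ref{lem:step} by $2\gamma n$ and use \eqref{eq:prox}:
\[
c\,\E\norm{x^{k+1}-x^*}^2\le(1-\gamma\mu)\,c\norm{x^k-x^*}^2-\frac1nD(x^k)+\frac\theta nH^k.
\]
Each $\phi_i^k$ is replaced by $x^k$ with probability $1/n$, so
\begin{equation}
\label{eq:table}
\E[H^{k+1}]=\frac1nD(x^k)+\Big(1-\frac1n\Big)H^k.
\end{equation}
Adding the two lines cancels $D(x^k)$ and leaves
\[
\E[T^{k+1}]\le(1-\gamma\mu)\,c\norm{x^k-x^*}^2+\Big(1-\frac{1-\theta}{n}\Big)H^k.
\]
The contraction follows because $H^k\ge0$ and
$1-\theta=\frac{1-2\gamma L}{1-\gamma L}$. For $\gamma=\frac1{2(\mu n+L)}$ we have
$1-2\gamma L=2\gamma\mu n$, so the minimum defining $1/\kappa$ equals $\gamma\mu$.
\end{proof}

\noindent\textbf{Other step sizes.} Substituting $\gamma=\frac1{3L}$ gives
$\frac1\kappa=\min\{\frac{\mu}{3L},\frac1{2n}\}$, so adaptivity to strong
convexity needs no separate verification. For $\gamma=\frac1{\mu n+2L}$ we have
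$1-2\gamma L=\gamma\mu n$, and hence $\frac1\kappa=\frac{\mu}{\mu n+2L}$.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, with $\E$ now the total
expectation,
\[
\E\norm{x^k-x^*}^2\le\Big(1-\frac1\kappa\Big)^k\Big[\norm{x^0-x^*}^2+2\gamma nD(x^0)\Big].
\]
The choices $\gamma=\frac1{2(\mu n+L)}$ and $\gamma=\frac1{3L}$ give
\eqref{eq:rate-sc} and \eqref{eq:rate-adaptive}.
\end{cor}

\begin{proof}
Iterating the theorem gives
$c\,\E\norm{x^k-x^*}^2\le\E[T^k]\le(1-1/\kappa)^kT^0$. Divide by $c$, and use
$H^0=D(x^0)\ge0$ and $1/c\le2\gamma n$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{saga}
A.~Defazio, F.~Bach and S.~Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex
composite objectives. In \emph{NIPS}, 2014. arXiv:1407.0202.

\bibitem{nesterov}
Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

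\bibitem{moreau}
J.-J.~Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem{hofmann}
T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien and B.~McWilliams.
Variance reduced stochastic gradient descent with neighbors.
In \emph{NIPS}, 2015. arXiv:1506.03662.

\bibitem{gorbunov}
E.~Gorbunov, F.~Hanzely and P.~Richt\'arik.
A unified theory of SGD: Variance reduction, sampling, quantization and
coordinate descent. In \emph{AISTATS}, 2020. arXiv:1905.11261.

\bibitem{hu}
B.~Hu, P.~Seiler and A.~Rantzer.
A unified analysis of stochastic optimization methods using jump system theory
and quadratic constraints. In \emph{COLT}, 2017. arXiv:1706.08141.

\bibitem{thesis}
A.~Defazio.
\emph{New Optimisation Methods for Machine Learning}.
PhD thesis, Australian National University, 2014. arXiv:1510.02533.

\bibitem{weissmann}
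S.~Weissmann.
Introduction to stochastic gradient methods. arXiv:2606.03953, 2026.

\bibitem{fareed}
K.~Fareed and A.~Lodhi.
Variance reduction note 6: The convergence of SAGA. arXiv:2611.33782, 2026.

\bibitem{zhu}
F.~Zhu, R.~W.~Heath Jr.\ and A.~Mitra.
A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms.
arXiv:2602.05304, 2026.

\bibitem{svrg}
R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{NIPS}, 2013.

\bibitem{bauschke}
H.~H.~Bauschke and P.~L.~Combettes.
The Baillon--Haddad theorem revisited.
\emph{Journal of Convex Analysis}, 17(3--4):781--787, 2010.

\bibitem{jin}
C.~Jin, S.~Xu, B.~Xie, K.~Zhou, F.~Jia, J.~Cheng and T.~Zeng.
Adaptive Bregman proximal stochastic gradient with a stabilized
Barzilai--Borwein step size. arXiv:2608.12009, 2026.

\end{thebibliography}

\appendix

\section{Non-strongly-convex Problems}

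Nothing in the appendices is needed for Theorem~\ref{thm:main}. They show that
Lemma~\ref{lem:step} with $\mu=0$ accounts for the two other rates stated in
\cite{saga}.

\begin{thm}
Let every $f_i$ be convex with an $L$-Lipschitz gradient, and let
$\gamma=\frac1{3L}$. Then \eqref{eq:rate-convex} holds for all $k\ge1$.
\end{thm}

\begin{proof}
We use the standard splitting $F-F(x^*)=D+R$ (see, for example, \cite{jin}),
where
\[
R(z)=h(z)-h(x^*)+\ip{f'(x^*)}{z-x^*}
\]
is non-negative because $-f'(x^*)\in\partial h(x^*)$. Put $u=x^{k+1}-x^*$ and
$y=w^{k+1}-w^*$. By the definition of the proximal map,
$(w^{k+1}-x^{k+1})/\gamma\in\partial h(x^{k+1})$, that is,
$(y-u)/\gamma\in\partial R(x^{k+1})$. Since $R(x^*)=0$, we obtain a sharper form
of \eqref{eq:prox}:
\[
2\gamma R(x^{k+1})\le2\ip{y-u}{u}=\norm{y}^2-\norm{u}^2-\norm{y-u}^2\le\norm{y}^2-\norm{u}^2.
\]
Bound $\E\norm{y}^2$ by Lemma~\ref{lem:step} with $\mu=0$, and add $\gamma n$
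times \eqref{eq:table}. With $V^k=\norm{x^k-x^*}^2+\gamma nH^k$, this gives for
any $0<\gamma<1/L$
\begin{equation}
\label{eq:convex-step}
\E\big[V^{k+1}+2\gamma R(x^{k+1})\big]\le V^k-\gamma D(x^k)-\gamma(1-2\theta)H^k.
\end{equation}
For $\gamma=\frac1{3L}$ we have $\theta=\frac12$, so the last term vanishes. Take
total expectations and sum over steps $0,\dots,k$. As $V^{k+1}$, $D$ and $R$ are
non-negative,
\[
\sum_{t=1}^k\E\big[F(x^t)-F(x^*)\big]
\le\sum_{t=0}^k\E\big[D(x^t)+2R(x^{t+1})\big]
\le\frac{V^0}{\gamma}=3L\norm{x^0-x^*}^2+nD(x^0).
\]
Divide by $k$ and apply Jensen's inequality to $F$.
\end{proof}

\section{Strong Convexity on Average}

\begin{thm}
Let every $f_i$ be convex with an $L$-Lipschitz gradient, let their average $f$
be $\mu$-strongly convex with $\mu>0$, and let $\gamma=\frac1{3(\mu n+L)}$. Then
\[
\E\norm{x^k-x^*}^2\le\Big(1-\frac{\mu}{6(\mu n+L)}\Big)^k
\Big[\norm{x^0-x^*}^2+\gamma nD(x^0)\Big].
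\]
\end{thm}

\begin{proof}
Inequality \eqref{eq:convex-step} applies, since it did not use strong convexity.
We have $D(x^k)\ge\frac\mu2\norm{x^k-x^*}^2$ and
$1-2\theta=\frac{1-3\gamma L}{1-\gamma L}\ge1-3\gamma L=3\gamma\mu n$. Dropping
$R\ge0$ gives
\[
\E[V^{k+1}]\le V^k-\frac{\gamma\mu}{2}\norm{x^k-x^*}^2-3\gamma\mu\cdot\gamma nH^k
\le\Big(1-\frac{\gamma\mu}{2}\Big)V^k.
\]
Iterate this and use $\norm{x^k-x^*}^2\le V^k$.
\end{proof}

\end{document}
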